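\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\xhdr}[1]{\vspace{1mm}\noindent{\bf #1}}
\newtheorem{theorem}{Theorem}[section]

\title{A Counting Proof of Stability for LLM Inference\\ with KV Cache Memory Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A GPU serving a large language model (LLM) can batch only as many requests as its key--value (KV) cache will hold. Nie, Si and Zhou identified a service rate $\mu$ for this system. They proved that it is overloaded at arrival rates above $\mu$, and stable under work-conserving batching at rates below $\mu(1-\delta)$, where $\delta$ is the largest share of memory that one request can occupy. Their stability proof constructs a Lyapunov function and invokes the Foster--Lyapunov theorem. We prove the same result without either. By Markov's inequality, the cache cannot be nearly full in almost all slots. The system therefore spends a positive fraction of its time in finitely many states, and one of these must have a finite mean return time. The complete argument consists of two counting inequalities, both proved here.
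\end{abstract}

\section{Introduction}\label{sec:intro}

An LLM produces its answer one token at a time, and it keeps the keys and values of all earlier tokens in GPU memory. A request thus takes up more room the longer it is served, and the number of requests that fit in a batch changes from step to step. An operator who has to size a cluster needs to know how much traffic one such GPU can carry.

\citet{nie2026} answered this question up to a factor $1-\delta$. They charge each request its memory usage summed over its lifetime, and compare the rate at which these charges arrive with the size of the cache. For their main theorem, the stability condition, they follow the remaining charge of every unfinished request, show that the total has negative conditional drift above a threshold, and apply the Foster--Lyapunov theorem.

In this paper, we show that the remaining charges need not be followed at all. It suffices that \emph{the GPU cannot use more memory, summed over time, than its requests have asked for}. We make two contributions:

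\begin{enumerate}
\item \textbf{An Elementary Proof.} We prove the stability theorem with the same threshold, for all the same policies, and with the same conclusion of positive recurrence. The tools are Markov's inequality, the Markov property at a fixed time, and monotone convergence. No stability criterion is quoted.
\item \textbf{Less Information about Arrivals.} The traffic enters the estimates only through its expected total over a long horizon. The same proof therefore covers bursty, Markov-modulated traffic, where the one-step drift inequality can fail.
\end{enumerate}

Section~\ref{sec:liter} discusses earlier work, and Section~\ref{sec:model} recalls the model. Section~\ref{sec:stability} states the theorems and outlines the argument, Section~\ref{sec:compare} compares it with the original, and Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendix~\ref{sec:proof}.

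\section{Literature Review}\label{sec:liter}

\xhdr{Queueing and LLM Inference.}
The model and both theorems below are due to \citet{nie2026}, whose proof is the only earlier one we know of for the stability theorem. We keep two of their ideas: the lifetime footprint $g$, which is part of the statement, and the observation that a batch with no room for another request is nearly full. \citet{dong2026} obtain the analogous overload threshold without chunked prefill, and use the Foster--Lyapunov criterion to prove that a rate-limited admission policy is stable. \citet{dai2025} establish throughput optimality of work-conserving policies when the constraint is a token budget per batch, and develop fluid limits for that setting.

\xhdr{Scheduling under a Memory Constraint.}
\citet{kong2026} prioritize requests by cumulative cache usage, and \citet{li2026} derive a $c\mu$ rule in a fluid model with variable batch times. \citet{ao2026} show that greedy admission can lose throughput through repeated evictions. That loss does not arise in the present model, where swapping is free.

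\xhdr{Classical Stability Arguments.}
The drift criterion goes back to \citet{foster1953}; see \citet[Section~5.1]{bremaud1999}. For multiserver jobs, \citet{hong2021} study policies that either serve every job or leave a bounded number of servers idle, which is the property in (\ref{eq:full}) below. Deducing a positive fraction of slack time from a balance of work, and then a finite mean cycle length, is the pattern of the regenerative method surveyed by \citet{morozov2009}. Our proof is a discrete, elementary instance of that pattern. Its second inequality is a crude finite-horizon form of the textbook relation between visit frequencies and mean return times \citep[Theorem~1.10.2]{norris1997}. We claim neither principle as new. Our contribution is the short proof that they give for this model.

\section{Model}\label{sec:model}

We work in the model of \citet{nie2026}. One GPU has a cache of $M$ tokens and runs one batch in each slot $t=0,1,\dots$. A slot lasts $\bar b$ seconds. The numbers of arrivals in different slots are i.i.d.\ with finite mean $\lambda\bar b$, and a request can be served from the slot after its arrival. Independently of everything else, each request draws a prompt length $s$ and an output length $o$ from a distribution $p$ on pairs of positive integers. The chunk size $\hat s$ is a positive integer dividing $s$. Sizes are bounded, and we set
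\[
L=\max\{s+o:\ p(s,o)>0\},\qquad \delta=L/M .
\]

\xhdr{Prompt Processing.}
A request passes through $s/\hat s$ prefill steps and then $o$ decode steps, after which it leaves. In order, these steps need
\begin{equation}\label{eq:steps}
\hat s,\ 2\hat s,\ \dots,\ s,\quad s+1,\ s+2,\ \dots,\ s+o
\end{equation}
tokens of memory. Each of these numbers lies between $1$ and $L$.

\xhdr{Mixed Batching.}
A batch is a set of unfinished requests, each of which executes its next step. The total memory $U_t$ needed by the steps executed in slot $t$ must satisfy $U_t\le M$. A request outside the batch holds no GPU memory: either it has not started, or it has been swapped to the CPU for free and keeps its progress.

\xhdr{Work-conserving Scheduling.}
Call a policy work-conserving if, whenever it leaves requests out of a batch, the next step of at least one of them does not fit in the unused memory $M-U_t$. This includes the maximal batching rule of \citet[Section~3 and Appendix~A]{nie2026}, under which none of them fits, with any order of priority. Since no step needs more than $L$ tokens,
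\begin{equation}\label{eq:full}
\text{a request is left out in slot }t\quad\Longrightarrow\quad U_t>M-L .
\end{equation}

\xhdr{System Stability.}
Let $N_t$ be the number of unfinished requests at the start of slot $t$. The state $X_t$ records the size $(s,o)$ and the progress of each, along with their order if the policy uses it. There are finitely many sizes and stages of progress, so only finitely many states contain at most $M$ requests. The initial state is fixed and arbitrary.

For the stability theorem, we assume with \citet{nie2026} that the policy makes $(X_t)$ an irreducible, time-homogeneous Markov chain. The system is \textbf{stable} if this chain is \textbf{positive recurrent}. That is, $\E_y[\tau_y]<\infty$ for some state $y$ (equivalently, for every state; \citealp[Theorem~1.7.7]{norris1997}), where $\tau_y=\inf\{t\ge1:X_t=y\}$ and $\E_y$ denotes expectation for the chain started at $y$.

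\section{The Stability and Instability Conditions}\label{sec:stability}

The \emph{footprint} of a request is the sum of the numbers in (\ref{eq:steps}), and it determines the service rate:
\[
g(s,o)=\frac{(1+s/\hat s)s+2os+(1+o)o}{2},
\qquad
\mu=\frac{M}{\bar b\,\E[g(s,o)]}.
\]
Let $a=\lambda\bar b\,\E[g(s,o)]$ be the mean footprint arriving in one slot. Since $\lambda/\mu=a/M$, the two regimes are as follows:
\begin{enumerate}
\item $\lambda>\mu$ means $a>M$, and the system is overloaded (Theorem~\ref{thm:overload}).
\item $\lambda<\mu(1-\delta)$ means $a<M-L$, and the system is stable (Theorem~\ref{thm:stable}).
\end{enumerate}

\begin{theorem}[\citealp{nie2026}]\label{thm:overload}
Suppose that $\lambda>\mu$. Whatever the policy, $N_t\to\infty$ almost surely.
\end{theorem}

This direction follows from the strong law of large numbers, as in the original paper, and we include it for completeness. The main result is the following.

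\begin{theorem}[\citealp{nie2026}]\label{thm:stable}
Suppose that $\lambda<\mu(1-\delta)$. Under every work-conserving policy of Section~\ref{sec:model}, the chain $(X_t)$ is positive recurrent.
\end{theorem}

\begin{proof}[Proof Sketch]
A slot that starts with more than $M$ requests uses more than $M-L$ tokens of memory, while arrivals bring only $a$ per slot on average. Such slots therefore make up at most a fraction $\rho=a/(M-L)<1$ of the time. The rest of the time is shared among finitely many states. A state with infinite mean return time takes up a vanishing fraction of the time, so one of these states has a finite mean return time.
\end{proof}

Appendix~\ref{sec:proof} gives the full proof. It needs no smallness assumption on $\delta$ beyond the stated inequality, and no moment of the arrival counts beyond the first.

\section{Comparison with the Drift Proof}\label{sec:compare}

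Both proofs use the footprint $g$ and the implication (\ref{eq:full}). The original proof then takes three further steps, which we remove or replace.

\xhdr{The Lyapunov Function.}
The drift proof defines the remaining demand of a partly served request, separately for the two phases, and sums it to a function $V$. It then chooses a threshold on $V$ that forces a large number of requests. We use only the whole footprints and the number of requests itself.

\xhdr{The Conditional Drift.}
The drift proof needs an inequality at every state above the threshold. We take one unconditional expectation over the whole horizon. A bound of this kind could also be reached by summing drift inequalities, but here it is immediate, because no step of a request is executed twice.

\xhdr{The Foster--Lyapunov Theorem.}
Most of the probabilistic work in the original proof lies inside this citation. The usual proof of the theorem first bounds the mean hitting time of a finite set by stopping a supermartingale. It then passes from the set to a single state, using the strong Markov property and the chain observed on that set. We replace both parts with the fact that disjoint subintervals of $[0,2T)$ have total length at most $2T$.

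\section{Conclusion and Discussion}\label{sec:conclusion}

The stability condition $\lambda<\mu(1-\delta)$ follows from two counts: the memory used in the first $T$ slots, and the gaps between visits to a state. Neither depends on the order of priority or on the shape of the profile (\ref{eq:steps}).

\paragraph{Scope and extensions.}
Appendix~\ref{sec:extra} shows that the same proof covers Markov-modulated arrivals and the endpoint $\lambda=\mu(1-\delta)$. Like the original, it relies on a constant batch time and on swapping that preserves progress. If evicted requests had to restart, a request could consume more than its footprint, and the first count would fail.

\appendix

\section{Proofs of Theorems~\ref{thm:overload} and~\ref{thm:stable}}\label{sec:proof}

Let $A_T$ be the sum of $g(s,o)$ over all requests that are present initially or arrive in slots $0,\dots,T-1$. Then $A_0$ is a constant, and the increments of $(A_T)$ are i.i.d.\ with mean $a$.

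\begin{proof}[Proof of Theorem~\ref{thm:overload}]
Let $G<\infty$ be the largest possible footprint. The requests that finish in the first $T$ slots have total footprint at most $MT$, and $N_T$ requests remain. Hence $A_T\le MT+GN_T$. By the strong law of large numbers, $\liminf_{T}N_T/T\ge(a-M)/G>0$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
By hypothesis, $0\le a<M-L$. Put $\rho=a/(M-L)<1$ and fix an integer $T\ge1$.

\emph{Counting memory.} A batch holds at most $M$ requests, so $N_t>M$ implies $U_t>M-L$ by (\ref{eq:full}). No step is executed twice, so $\sum_{t<T}U_t\le A_T$. Markov's inequality gives
\begin{equation}\label{eq:memory}
\sum_{t<T}\Prob(N_t>M)\;\le\;\sum_{t<T}\frac{\E[U_t]}{M-L}\;\le\;\frac{\E[A_T]}{M-L}\;=\;\rho T+o(T).
\end{equation}

\emph{Counting time.} Fix a state $y$. At each $t<T$ with $X_t=y$, start a half-open interval that ends at the next visit to $y$ or at $t+T$, whichever comes first. These intervals are disjoint and lie in $[0,2T)$, so their total length is at most $2T$. By the Markov property, given $X_t=y$, the interval starting at $t$ has mean length $\E_y[\min(\tau_y,T)]$. Taking expectations gives
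\begin{equation}\label{eq:time}
\sum_{t<T}\Prob(X_t=y)\;\le\;\frac{2T}{\E_y[\min(\tau_y,T)]}.
\end{equation}

Let $F$ be the finite set of states with at most $M$ requests. In every slot, either $N_t>M$ or $X_t\in F$. Adding (\ref{eq:memory}) to the sum of (\ref{eq:time}) over $y\in F$, and dividing by $T$, we obtain
\[
1\;\le\;\rho+o(1)+\sum_{y\in F}\frac{2}{\E_y[\min(\tau_y,T)]}.
\]
If $\E_y[\tau_y]=\infty$ for every $y\in F$, then by monotone convergence the right side tends to $\rho<1$ as $T\to\infty$, which is impossible. So some state has a finite mean return time, and the irreducible chain is positive recurrent.
\end{proof}

\section{Additional Consequences of the Proof}\label{sec:extra}

The two remarks below are not needed for the theorems above.

\subsection{Markov-Modulated Arrivals}

Suppose that the law of the number of arrivals in a slot is determined by the current phase of an exogenous finite irreducible Markov chain, with a finite mean in each phase. Let $\lambda\bar b$ be the stationary average of these means. Include the phase in $X_t$, and assume again that $(X_t)$ is irreducible. Then $F$ is still finite, and $\E[A_T]=aT+o(T)$ because the time-averaged distribution of the phase converges to its stationary distribution. The proof of Theorem~\ref{thm:stable} therefore applies word for word. In contrast, if some phase brings a mean footprint above $M$ per slot, the one-step drift of $V$ is positive in that phase however large the backlog is.

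\subsection{Stability at the Endpoint}

Let $\delta<1$. Since $U_t$ is an integer, (\ref{eq:full}) gives $U_t\ge C:=\lfloor M\rfloor-L+1$ whenever a request is left out. Using $C$ in place of $M-L$ in (\ref{eq:memory}) and in the definition of $\rho$ proves stability whenever $a<C$. Because $C>M-L$, this includes $\lambda=\mu(1-\delta)$. The same rounding could also be used in the drift proof.

\end{document}
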